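\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs,graphicx}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Linear or Exponential: How the Gate of SCAN Determines the Cost of a Product Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{Linear or Exponential}
\maketitle

\begin{abstract}
SCAN is a neural functional ANOVA model whose basis functions apply a sigmoid to a sum of smooth decision stumps, one stump per feature.
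A single basis function can involve any number of features, but it is not known how many are needed to express a given high-order interaction.
We study the least number that approximates the interaction $x_1\cdots x_d$ to every accuracy, with no bound on the parameters.
The answer is decided by the complex singularities of the gate inside the stumps.
For a class of gates containing the logistic, probit, Gumbel, Student and hyperbolic secant distribution functions, we prove a dichotomy: the number is $\Theta(d)$ if the density of the gate continues to a simple pole, and $e^{\Theta(d)}$ otherwise.
The logistic gate of SCAN is on the exponential side, with a base between $6/5$ and $4^{1/3}$.
SCAN is therefore exponentially more economical than a network with one hidden layer, yet it needs exponentially many basis functions to reproduce one tensor-product basis function.
Changing the density of the gate from $\sech^2$ to $\sech$ reduces the number for $x_1\cdots x_d$ to at most $d+1$.
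When each feature uses a bounded number of bandwidths, bounded away from zero, the separation also holds at constant relative error: a logistic SCAN of subexponential width explains an exponentially small fraction of the variance, whatever its weights.
\end{abstract}

\begin{IEEEkeywords}
Activation functions, functional ANOVA models, high-order interactions, lower bounds, neural networks
\end{IEEEkeywords}

\section{Introduction}

The usefulness of a functional ANOVA model (\cite{hooker}) depends on which interactions it can express at a manageable size.
The simplest interaction of order $d$ is the product
\[
\chi_d(\x):=x_1x_2\cdots x_d .
\]
It is the interaction term of classical regression, and for independent centered features all of its lower-order components vanish.

NODE-GAM (\cite{nodegam}) and ANOVA-TPNN (\cite{tpnn}) build multiplication into their basis functions.
Park, Kim and Kim (\cite{scan}) recently proposed SCAN, which has no multiplication.
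Each of its basis functions adds up one smooth stump per feature and passes the sum through a sigmoid.
This design lets the feature sets be learned without listing candidates and without fixing their order.
The approximation theorem of \cite{scan} covers all H\"older components and uses a grid of $r^d$ basis functions.
It leaves open whether a structured component such as $\chi_d$ is cheap.

This paper asks how many basis functions SCAN needs for one product, and how the answer depends on the S-shaped \emph{gate} that smooths the stumps.
One might expect the gate to be immaterial, as the choice between the logit and probit links usually is.
Table~\ref{tab:main} shows that it decides between linear and exponential growth.

\begin{table}[t]
\centering
\caption{\footnotesize\textbf{Number of basis functions needed to approximate $x_1\cdots x_d$ to every accuracy.} All entries are proved in this paper. For the first row, see also \cite{ltr,rt}.}
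\label{tab:main}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{lcc}
\toprule
Gate & Lower bound & Upper bound\\
\midrule
Identity (one hidden layer) & $2^d/(2d+1)$ & $2^d$\\
Logistic (SCAN, \cite{scan}) & $(6/5)^d/(4d+1)$ & $(\lfloor d/3\rfloor+1)4^{\lceil d/3\rceil}$\\
Probit, Gumbel, $t_\nu$ $(\nu\ne1)$ & $e^{\Omega(d)}$ & $2^d$\\
\midrule
Cauchy & $\lfloor d/2\rfloor+1$ & $2d+1$\\
Hyperbolic secant & $\lfloor d/2\rfloor+1$ & $d+1$\\
\bottomrule
\end{tabular}}
\end{table}

We make three contributions.
\begin{itemize}
\item We give a necessary and sufficient condition for exponential growth: the stumps satisfy an algebraic differential equation that the logarithm does not satisfy.
For gates of Pearson type the condition can be read from a residue, and when it fails the growth is linear.
\item For the logistic gate, we locate the base of the exponential between $6/5$ and $4^{1/3}$.
The lower bound allows arbitrary parameters and extends to the basis functions of ANOVA-TPNN.
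\item For logistic SCAN with few bandwidths per feature, we bound the fraction of the variance of $\chi_d$ that can be explained, again without restricting any weight.
\end{itemize}

\section{Background and Preliminaries}

\subsection{Notations}
We write $[d]=\{1,\dots,d\}$ and $\mathcal X=[-1,1]^d$, and $\mu$ is the uniform distribution on $\mathcal X$.
The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\mu}$ are taken over $\mathcal X$, and $\sigma(y)=1/(1+e^{-y})$.
For a smooth function $F$, $[F]_n$ is the homogeneous part of degree $n$ of its Taylor series at the origin.

For a real polynomial $Q(y_1,\dots,y_r)$ and a univariate function $g$, put $Q[g]:=Q(g',\dots,g^{(r)})$.
We give $y_n$ weight $n$, and say that $Q$ \emph{has weight $D$} if each of its monomials has total weight $D$.
The derivatives of $\log(1+x)$ at zero are $\ell_n:=(-1)^{n-1}(n-1)!$, and $Q(\ell):=Q(\ell_1,\dots,\ell_r)$.
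If $Q$ has weight $D$, then $Q[\log|x|]=Q(\ell)x^{-D}$.

\subsection{Approximation of Products}
For one hidden layer with a smooth activation, Lin, Tegmark and Rolnick (\cite{ltr}) showed that matching the Taylor expansion of $\chi_d$ takes $2^d$ neurons.
Rolnick and Tegmark (\cite{rt}) studied approximation to every accuracy at a fixed width, which is the notion used here.
Their argument relies on each neuron being a ridge function, and the basis functions of SCAN are not.

Blanchard and Bennouna (\cite{bb}) and Shapira (\cite{shapira}) approximate the product on $[0,1]^d$ through $\exp\sum_j\log x_j$, at a size polynomial in $d$ for a fixed absolute error.
They spend many neurons on each logarithm, and their widths grow with the accuracy.
Since $\|\chi_d\|_{2,\mu}=3^{-d/2}$, a fixed absolute error also does not control the explained variance.

The closest lower bound with nonlinear inner functions that we know is due to Kayal (\cite{kayal}), for sums of powers of polynomials of bounded degree.
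Stumps have no bounded degree, and Table~\ref{tab:main} shows that no such bound can hold for all gates.
In the other direction, exact logarithms as inner functions give linear size by Ben-Or's interpolation of $\prod_j(1+\tau x_j)$ (see \cite{nw}).
Fronzi (\cite{fronzi}) uses identities of this kind to show nonuniqueness of shallow Kolmogorov--Arnold networks.

Our proofs borrow several tools.
Replacing an outer function by a few exponentials is Saxena's duality (\cite{saxena}).
Rank bounds from linear matrix maps multiply under tensor products (\cite{cjz,cgj}), and generalized Clifford algebras supply linear matrix roots of forms (\cite{childs,bh}).
Differential equations satisfied by networks are studied in \cite{fkf}, and complex poles of an activation were used by Fefferman (\cite{fefferman}) for identifiability.
To our knowledge, neither the dependence of the width on the poles nor an exponential lower bound for SCAN has appeared before.

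\section{SCAN with a General Gate}

\subsection{Architecture}
A \emph{gate} is a nonconstant real analytic function $\eta:\R\to\R$.
Its \emph{units} form the set
\[
\mathcal U_\eta:=\{x\mapsto c+a\,\eta(sx+b):\ a,b,c\in\R,\ s>0\},
\]
where $1/s$ is the \emph{bandwidth}.
Let $\mathcal F_\eta(T)$ consist of the functions
\begin{align}
f(\x)=\sum_{t=1}^T w_t\,\sigma\Big(\sum_{j=1}^d g_{j,t}(x_j)\Big)
\label{eq:model}
\end{align}
with $w_t\in\R$ and $g_{j,t}\in\mathcal U_\eta$.

The model of \cite{scan} is the case $\eta=\sigma$.
There $g_{j,t}=\alpha_{j,t}\mathcal B_{j,t}$, where $\mathcal B_{j,t}$ is a stump with two free leaf values and the selection weights $(\alpha_{j,t})_j$ lie on the simplex.
Every SCAN has the form (\ref{eq:model}), before or after small selection weights are truncated, and with or without the global selection parameter.
Conversely, $\alpha_{j,t}=1/d$ realizes every function (\ref{eq:model}) when the truncation threshold is below $1/d$, as assumed in the theory of \cite{scan}.
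Features outside the target can be frozen, so we use exactly $d$ features.

\subsection{Product Width}
The \emph{product width} of a gate is
\[
W_\eta(d):=\min\Big\{T:\inf_{f\in\mathcal F_\eta(T)}\|f-\chi_d\|_\infty=0\Big\}.
\]
We call $\eta$ \emph{tame} if it is definable in an o-minimal expansion of the real exponential field.
We need only one consequence of this (\cite{vdd}, Chapter 3): in a definable family of subsets of $\R$, the number of connected components is bounded.
By Wilkie's theorem (\cite{wilkie}), the real field with all everywhere defined Pfaffian functions is o-minimal, so Pfaffian gates are tame.

\subsection{Main Idea}
In its left tail $\sigma$ behaves like $\exp$, so a basis function can imitate $\prod_j e^{g_{j,t}(x_j)}$.
To multiply, we would like the unit $\log(1+x)$, which no stump provides.
However, linear combinations of basis functions can extrapolate Taylor coefficients to complex thresholds.
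If $\eta'$ has a simple pole, then $\eta$ looks like a logarithm near that pole, and $O(d)$ real thresholds suffice to reach it.
If there is no such pole, a differential equation separates the units from the logarithm.
We convert this equation into a matrix that is invertible at the target and loses a fixed fraction of its rank at every unit.
The loss compounds over the $d$ features.

\section{Theoretical Properties of the Product Width}

\subsection{A Differential Criterion}
We say that $Q$ \emph{annihilates} $\eta$ if $Q[g]\equiv0$ for every $g\in\mathcal U_\eta$.
Let $D(\eta)$ be the least weight of a polynomial $Q$ that annihilates $\eta$ and has $Q(\ell)\ne0$, with $D(\eta)=\infty$ if there is none.
Since $\eta$ is not constant, $D(\eta)\ge2$.

\begin{theorem}[Differential criterion]\label{thm:criterion}
Let $\eta$ be a tame gate.
\begin{enumerate}
\item[(i)] Let $Q(y_1,\dots,y_r)$ have weight $D\ge2$ and annihilate $\eta$.
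Let $\psi_1,\dots,\psi_d\in C^\infty[-1,1]$, and assume that each $Q[\log|\psi_j|]$ is defined and nonzero at some point.
If a sequence in $\mathcal F_\eta(T)$ converges in measure to $\prod_j\psi_j(x_j)$, then
\[
T\ge\frac1{rd+1}\Big(\frac D{D-1}\Big)^d .
\]
In particular, this bounds $W_\eta(d)$ from below if $Q(\ell)\neq0$.
\item[(ii)] If $d<D(\eta)$, then $W_\eta(d)\le(d+1)e^{\pi\sqrt{2d/3}}$.
\item[(iii)] For every $d$, $\lfloor d/2\rfloor+1\le W_\eta(d)\le2^d$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:criterion}, the product width is exponential if and only if $D(\eta)<\infty$.
Intermediate growth such as $e^{d^{2/3}}$ cannot occur.
For the identity gate, $Q[g]=g''$ gives the first row of Table~\ref{tab:main}.
Part (i) assumes only convergence in measure.
Hence, below the stated width, the $L_2(\mu)$ distance from the target to $\mathcal F_\eta(T)$ is positive, and no estimator with values in this class is consistent.

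\subsection{A Dichotomy for Gates of Pearson Type}
For the usual gates, the criterion can be decided and part (ii) can be improved to the optimal order.

\begin{assumption}\label{ass:pearson}
The gate $\eta$ is a distribution function with $\eta'>0$, and its score $\omega:=\eta''/\eta'$ satisfies
\[
\omega(y)=A(z)/B(z),\qquad z=y\quad\text{or}\quad z=e^y,
\]
for coprime real polynomials $A$ and $B$.
We write $q:=\max\{\deg A,\deg B\}$.
\end{assumption}

Such a gate is tame.
Indeed, $B(z)\neq0$ for real $y$, and $z$, $1/B(z)$, $\eta'$, $\eta$ form a Pfaffian chain on $\R$.

\begin{theorem}[Linear or exponential]\label{thm:dichotomy}
Let Assumption~\ref{ass:pearson} hold.
\begin{enumerate}
\item[(i)] If $\omega$ has a simple pole in $\C$ with residue $-1$, then
\[
\lfloor d/2\rfloor+1\le W_\eta(d)\le qd+1 .
\]
For fixed $d$, the upper bound is attained with uniform error $O(\epsilon)$, all parameters $O(\epsilon^{-2d-1})$, and the single bandwidth $1/\epsilon$ in all units.
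\item[(ii)] Otherwise, $W_\eta(d)=e^{\Theta(d)}$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

The condition in (i) says that an analytic continuation of the density $\eta'$ has a simple pole.
The parameters in (i) are polynomial in $1/\epsilon$, which is compatible with the parameter bounds $n^\kappa$ used for sample size $n$ in \cite{scan}.

\subsection{The Logistic Gate}
The logistic density has only double poles, so SCAN falls under part (ii).
Here the relevant equation is explicit.
Let $\mathsf S[g]:=g'''/g'-\frac32(g''/g')^2$ be the Schwarzian derivative, which is constant for every nonconstant logistic unit.

\begin{theorem}[Product width of SCAN]\label{thm:logistic}
For every $d$,
\[
\frac{(6/5)^d}{4d+1}\le W_\sigma(d)\le(\lfloor d/3\rfloor+1)\,4^{\lceil d/3\rceil}.
\]
The lower bound also holds for approximating $\prod_j\psi_j(x_j)$ in measure, where $\psi_j\in C^\infty[-1,1]$, whenever each $\mathsf S[\log|\psi_j|]$ is defined and nonconstant on some interval.
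This includes every product of $d$ nonconstant logistic stumps.
\end{theorem}

Since $4^{1/3}<1.59$, the stumps of SCAN save an exponential factor over identity units.
On the other hand, a basis function of ANOVA-TPNN is a product of logistic stumps, so SCAN needs exponential width to reproduce even one of them to every accuracy.

\subsection{Explained Variance}
The preceding lower bounds show that the error cannot tend to zero, but they do not quantify it.
When the bandwidths are tied, we can prove that the relative error is close to one.

\begin{theorem}[Lower bound at constant relative error]\label{thm:variance}
For every $\gamma_0>0$ there is $c>0$ with the following property.
Let $f\in\mathcal F_\sigma(T)$, and assume that for each $j$ the units $g_{j,1},\dots,g_{j,T}$ have at most $L$ distinct bandwidths, all at least $\gamma_0$.
Then
\[
\frac{\|f-\chi_d\|_{2,\mu}^2}{\|\chi_d\|_{2,\mu}^2}\ge1-T(2d+1)\,e^{-cd/L}.
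\]
The same holds if the $T$ outer sigmoids are replaced by arbitrary continuous functions.
\end{theorem}

The leaf values, thresholds and output weights are unrestricted.
The construction in Theorem~\ref{thm:dichotomy}(i) has $L=1$ and a large bandwidth, so the two gates are compared under the same constraint.
With $d+1$ basis functions, the hyperbolic secant gate explains a fraction of the variance arbitrarily close to one.
The logistic gate needs $e^{\Omega(d)}$ basis functions to explain one percent.

\section{Application to Standard Gates}
Table~\ref{tab:gates} applies Theorem~\ref{thm:dichotomy} to the familiar link functions.
In each of the two families indexed by $\nu>0$, the only member with linear product width is $\nu=1$.
These are the hyperbolic secant gate, with $q=1$, and the Cauchy gate, with $q=2$.
The logistic gate is the member $\nu=2$ of the first family.

\begin{table}[h]
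\centering
\caption{\footnotesize\textbf{Scores and residues of standard gates.}}
\label{tab:gates}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{lcc}
\toprule
Gate & Score $\omega(y)$ & Residues\\
\midrule
$\eta'\propto\sech^\nu(y/2)$ & $\frac\nu2(1-e^y)/(1+e^y)$ & $-\nu$\\
Student $t_\nu$ & $-(\nu+1)y/(\nu+y^2)$ & $-(\nu+1)/2$\\
Probit & $-y$ & no pole\\
Gumbel (cloglog) & $1-e^y$ & no pole\\
\bottomrule
\end{tabular}}
\end{table}

\begin{remark}[An explicit network]
Let $\eta(y)=\frac2\pi\arctan e^{y/2}$.
For distinct real $b_0,\dots,b_d$, put $\tau_t=\frac12\tanh(b_t/2)$ and
$g_t(x)=\pi\sinh(b_t/2)\{\eta(x+b_t)-\eta(b_t)\}$.
Then, uniformly on $\mathcal X$,
\[
\sum_{t=0}^d\frac{\sigma\big((d+1)\log\epsilon+\sum_jg_t(\epsilon x_j)\big)}{\epsilon^{2d+1}\prod_{t'\ne t}(\tau_t-\tau_{t'})}=\chi_d(\x)+O(\epsilon).
\]
Indeed, $\omega'=\omega^2-1/4$ implies that $g_t^{(n)}(0)$ is a polynomial in $\tau_t=-\omega(b_t)$ with leading term $\ell_n\tau_t^n$.
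The $d$-th divided difference of the Taylor polynomials of degree $d$ of $\exp\sum_jg_t(x_j)$ is therefore $\chi_d$, and Lemma~\ref{lem:rescale} applies.
\end{remark}

\section{Conclusion}
We determined which gates let SCAN multiply at subexponential width.
Among gates of Pearson type, a simple pole of the density gives linear width, and its absence forces exponential width.
The logistic gate has no such pole, and a change of gate that adds no parameters supplies one.

These results concern expressive power as the order grows.
Our lower bound for the logistic gate exceeds $d+1$ only from $d=51$ on, the constructions use large output weights, and we make no claim about what gradient descent finds.
We also leave open the exact base for the logistic gate, and whether Theorem~\ref{thm:variance} has an analogue for unrestricted bandwidths.

\clearpage
\onecolumn
\setcounter{section}{0}
\setcounter{equation}{0}
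\renewcommand{\thesection}{S.\Alph{section}}
\renewcommand{\thesectiondis}{S.\Alph{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\renewcommand{\thesubsectiondis}{\thesection.\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Proofs}

\subsection{Additional Notation}
An \emph{exponential sum of length $T$} is a function $E=\sum_{t=1}^Tc_te^{G_t}$, where $c_t\in\R$ and $G_t(\x)=\sum_jg_{j,t}(x_j)$ with $g_{j,t}\in\mathcal U_\eta$.
Constants are units, and $\mathcal U_\eta$ is closed under adding constants, multiplying by real numbers, and substituting $\lambda x$ for $x$ with $\lambda\ge0$.
Hence the $m$-th finite difference in the scale,
\begin{align}
\Delta_mE(\x):=\frac1{m!}\sum_{\lambda=0}^m(-1)^{m-\lambda}\binom m\lambda E(\lambda\x)=[E]_m(\x)+O(\|\x\|^{m+1}),
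\label{eq:diff}
\end{align}
is an exponential sum of length $(m+1)T$.

For a function $g$ that is smooth near zero, put $E_g(\x):=\exp\sum_{j=1}^d\{g(x_j)-g(0)\}$.
Expanding the exponential gives
\begin{align}
[E_g]_n=H_n\big(g'(0),\dots,g^{(n)}(0);\x\big),\qquad H_d(\ell;\x)=\Big[\prod_{j=1}^d(1+x_j)\Big]_d=\chi_d(\x),
\label{eq:H}
\end{align}
where $H_n(y_1,\dots,y_n;\x)$ is a polynomial that does not depend on $g$.
It has weight $n$ in $y$, and it is symmetric and homogeneous of degree $n$ in $\x$.

\subsection{Three Lemmas}
The first lemma is the rescaling argument of \cite{ltr,rt}, combined with the exponential tail of $\sigma$.

\begin{lemma}[Rescaling]\label{lem:rescale}
Suppose that an exponential sum of length $T$ satisfies $\sum_tc_te^{G_t(\x)}=\chi_d(\x)+O(\|\x\|^{d+1})$.
Then
\[
f_\epsilon(\x):=\epsilon^{-2d-1}\sum_{t=1}^Tc_t\,\sigma\big(G_t(\epsilon\x)+(d+1)\log\epsilon\big)
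\]
belongs to $\mathcal F_\eta(T)$, and $\|f_\epsilon-\chi_d\|_\infty=O(\epsilon)$ as $\epsilon\downarrow0$.
In particular, $W_\eta(d)\le T$.
\end{lemma}
\begin{proof}
Since $|\sigma(y)-e^y|\le e^{2y}$, we have
$f_\epsilon(\x)=\epsilon^{-d}\sum_tc_te^{G_t(\epsilon\x)}+O(\epsilon)=\chi_d(\x)+O(\epsilon)$, uniformly on $\mathcal X$.
\end{proof}

When the parameters diverge, convergence of functions need not imply convergence of their derivatives at a prescribed point.
The second lemma shows that derivatives do converge in measure.

\begin{lemma}[Convergence of derivatives]\label{lem:deriv}
Let $\eta$ be tame, and let $f_n\in\mathcal F_\eta(T)$ converge in measure to $f\in C^\infty(\mathcal X)$.
Then $\partial^\alpha f_n\to\partial^\alpha f$ in measure for every multi-index $\alpha$.
\end{lemma}
\begin{proof}
By induction, assume that $F_n:=\partial^\alpha f_n$ converges in measure to $F:=\partial^\alpha f$.
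Fix $j$, and let a prime denote $\partial/\partial x_j$.
The sets $\{x_j:F_n'(\x)>c\}$ and $\{x_j:F_n'(\x)<c\}$ belong to a definable family, indexed by $c$, the other coordinates and the parameters in (\ref{eq:model}).
Thus each is a union of at most $K$ intervals, for one constant $K$.

Fix $\delta>0$.
By uniform continuity, we can split $[-1,1]$ into $k$ intervals such that, for any values of the other coordinates, $F'$ is within $\delta$ of a constant $c$ on each interval.
Within such an interval,
\[
\{|F_n'-F'|>3\delta\}\subseteq\{|F_n'-c|>2\delta\}.
\]
The right side consists of at most $2K$ intervals.
On each of them, $F_n-F$ is monotone with slope at least $\delta$ in absolute value, so the part where $|F_n-F|\le\epsilon$ has length at most $2\epsilon/\delta$.
By Fubini's theorem,
\[
\mu(|F_n'-F'|>3\delta)\le\mu(|F_n-F|>\epsilon)+2kK\epsilon/\delta .
\]
Let $n\to\infty$ and then $\epsilon\to0$.
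\end{proof}

The third lemma is classical (\cite{childs,bh}). We include its short proof.

\begin{lemma}[Matrix root of a form]\label{lem:clifford}
Let $P(m_0,\dots,m_r)$ be a nonzero homogeneous polynomial of degree $D\ge2$.
There are $N$ and complex $N\times N$ matrices $M_0,\dots,M_r$ such that $M(m):=\sum_im_iM_i$ satisfies $M(m)^D=P(m)I$.
Consequently, $M(m)$ is invertible if $P(m)\ne0$, and $\rank M(m)\le(1-1/D)N$ if $P(m)=0$.
\end{lemma}
\begin{proof}
Write $P=\sum_{k=1}^KP_k$, where each $P_k$ is a product of $D$ linear forms.
Let $C_k$ be the $D\times D$ cyclic shift whose nonzero entries are these forms, so that $C_k^D=P_kI$.
Let $\zeta$ be a primitive $D$-th root of unity and $Z=\operatorname{diag}(1,\zeta,\dots,\zeta^{D-1})$, with the shift oriented so that $ZC_k=\zeta C_kZ$.
The matrices $Y_k:=Z^{\otimes(k-1)}\otimes C_k\otimes I^{\otimes(K-k)}$ satisfy $Y_k^D=P_kI$ and $Y_lY_k=\zeta Y_kY_l$ for $k<l$.
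If $YX=\zeta XY$, then $(X+Y)^D=X^D+Y^D$, because the intermediate Gaussian binomial coefficients vanish at $\zeta$.
By induction, $M:=\sum_kY_k$ satisfies $M^D=PI$.
If $P(m)=0$, then $N=\dim\ker M(m)^D\le D\dim\ker M(m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}
Steps 1--3 prove part (i), Step 4 proves part (ii), and Step 5 proves part (iii).

\step{Step 1: From the equation to a matrix.}
For every $n\ge1$, $\phi^n(\log|\phi|)^{(n)}$ is a homogeneous polynomial of degree $n$ in $\phi,\phi',\dots,\phi^{(n)}$.
Since $Q$ has weight $D$, there is a homogeneous polynomial $P$ of degree $D$ with
\[
P(\phi,\phi',\dots,\phi^{(r)})=\phi^D\,Q[\log|\phi|]\qquad\text{wherever }\phi\ne0 .
\]
Take $M$ from Lemma~\ref{lem:clifford}.
For a smooth function $F$ and a point $\x$, define the $N^d\times N^d$ matrix
\[
\mathbf M_\x(F):=\sum_{\alpha\in\{0,\dots,r\}^d}\partial^\alpha F(\x)\,M_{\alpha_1}\otimes\cdots\otimes M_{\alpha_d}.
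\]
It is linear in $F$, involves only derivatives of total order at most $rd$, and satisfies
\begin{align}
\mathbf M_\x\Big(\prod_j\phi_j\Big)=\bigotimes_{j=1}^dM\big(\phi_j(x_j),\dots,\phi_j^{(r)}(x_j)\big).
\label{eq:tensor}
\end{align}
By the assumption on the $\psi_j$ and continuity, $\mathbf M_\x(\prod_j\psi_j)$ is invertible for all $\x$ in a box $\mathcal X_0$ of positive measure.

\step{Step 2: Rank of one basis function.}
Let $G(\x)=\sum_jg_j(x_j)$ with $g_j\in\mathcal U_\eta$, and fix $\x$.
For real $\lambda$, each $\lambda g_j$ is a unit, so $P$ vanishes on the derivatives of $e^{\lambda g_j}$.
By (\ref{eq:tensor}),
\[
\rank\mathbf M_\x(e^{\lambda G})\le(1-1/D)^dN^d .
\]
Solving a Vandermonde system, choose $c_0,\dots,c_{rd}$ such that $\sigma(y)$ and $\sum_{\lambda=0}^{rd}c_\lambda e^{\lambda y}$ have the same derivatives of orders $0,\dots,rd$ at $y=G(\x)$.
By the chain rule, $\mathbf M_\x(\sigma\circ G)=\sum_\lambda c_\lambda\mathbf M_\x(e^{\lambda G})$.
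Therefore
\begin{align}
\rank\mathbf M_\x(f)\le T(rd+1)(1-1/D)^dN^d\qquad\text{for all }f\in\mathcal F_\eta(T)\text{ and all }\x .
\label{eq:rank}
\end{align}

\step{Step 3: Passing to the limit.}
Let $f_n\in\mathcal F_\eta(T)$ converge in measure to $\prod_j\psi_j$.
By Lemma~\ref{lem:deriv}, along a subsequence all derivatives of order at most $rd$ converge almost everywhere.
Hence $\mathbf M_\x(f_n)\to\mathbf M_\x(\prod_j\psi_j)$ along this subsequence at some $\x\in\mathcal X_0$.
The limit is invertible, so some $\mathbf M_\x(f_n)$ has rank $N^d$.
Now (\ref{eq:rank}) gives part (i).

\step{Step 4: The case $d<D(\eta)$.}
Let $\mathcal L$ be the span of $\{[E_g]_d:g\in\mathcal U_\eta\}$ in the space of real forms of degree $d$.
Let $\Lambda$ be a linear functional on this space that vanishes on $\mathcal L$, and put $Q(y):=\Lambda(H_d(y;\cdot))$.
This polynomial has weight $d$, and $Q[g](0)=0$ for every unit $g$.
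Translates of units are units, so $Q$ annihilates $\eta$.
Since $d<D(\eta)$, (\ref{eq:H}) gives $\Lambda(\chi_d)=Q(\ell)=0$.
It follows that $\chi_d\in\mathcal L$.

The elements of $\mathcal L$ are symmetric, so $\dim\mathcal L$ is at most the number of partitions of $d$, which is at most $e^{\pi\sqrt{2d/3}}$.
Thus $\chi_d=[E]_d$ for an exponential sum $E$ of at most this length.
Part (ii) follows from (\ref{eq:diff}) and Lemma~\ref{lem:rescale}.

\step{Step 5: Bounds for every gate.}
Choose a unit with $g(0)=0$ and $g'(0)=1$.
Then $\prod_j(e^{g(x_j)}-1)=\chi_d(\x)+O(\|\x\|^{d+1})$ is an exponential sum of length $2^d$, which gives the upper bound.

For the lower bound, let $f$ be as in (\ref{eq:model}) with $2T\le d$.
For $t\in[T]$, put $\Gamma_t(x,y):=g_{2t-1,t}(x)+g_{2t,t}(y)$.
The interval with endpoints $\Gamma_t(1,1)$ and $\Gamma_t(-1,-1)$ has the same midpoint as the interval with endpoints $\Gamma_t(1,-1)$ and $\Gamma_t(-1,1)$.
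So one contains the other.
By the intermediate value theorem, there are a corner $\mathbf a_t$ of $[-1,1]^2$ and a point $\mathbf b_t$ on the diagonal not containing $\mathbf a_t$ such that $\Gamma_t(\mathbf a_t)=\Gamma_t(\mathbf b_t)$.
The function $xy$ is nonnegative on one diagonal and nonpositive on the other, so $|\chi_2(\mathbf a_t)-\chi_2(\mathbf b_t)|\ge1$.

Consider the signed measure $\bigotimes_{t=1}^T(\delta_{\mathbf a_t}-\delta_{\mathbf b_t})$, with the remaining coordinates set to one.
It has total variation $2^T$, its $t$-th factor annihilates the $t$-th basis function, and its integral of $\chi_d$ is at least one in absolute value.
Hence $\|f-\chi_d\|_\infty\ge2^{-T}$. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}
Write $dz/dy=\theta(z)$, so that $\theta(z)=1$ or $\theta(z)=z$.
Steps 1 and 2 prove the upper bound in part (i).
Steps 3 and 4 show that $D(\eta)<\infty$ in part (ii).
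The remaining assertions then follow from Theorem~\ref{thm:criterion}.

\step{Step 1: A curve of units.}
Define polynomials by $A_0=1$ and
\[
A_{n+1}=AA_n+\theta\Big(B\frac{dA_n}{dz}-nA_n\frac{dB}{dz}\Big).
\]
By induction, $\eta^{(n+1)}/\eta'=A_n(z)/B(z)^n$ and $\deg A_n\le nq$.
For $b\in\R$, consider the unit of bandwidth one
\[
g_b(x):=-\frac{\omega(b)}{\eta'(b)}\{\eta(x+b)-\eta(b)\}.
\]
With $z=z(b)$, we have $g_b^{(n)}(0)=C_n(z)/B(z)^n$ for $n\ge1$, where $C_n:=-AA_{n-1}$ has degree at most $nq$.

Let $y_0\in\C$ be a simple pole of $\omega$ with residue $-1$, and put $z_0=z(y_0)$.
Then $B(z_0)=0$, $\kappa:=\theta(z_0)\frac{dB}{dz}(z_0)\ne0$, and $A(z_0)=-\kappa$.
The recursion gives $A_{n+1}(z_0)=-(n+1)\kappa A_n(z_0)$, and hence
\begin{align}
C_n(z_0)=\kappa^n\ell_n\qquad(n\ge1).
\label{eq:pole}
\end{align}

\step{Step 2: Extrapolation to the pole.}
Put
\[
\Phi(z;\x):=\sum_{n=0}^dB(z)^{d-n}H_n\big(C_1(z),\dots,C_n(z);\x\big).
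\]
Since $H_n$ has weight $n$, $\Phi$ is a polynomial of degree at most $qd$ in $z$.
At $z=z(b)$ with $b$ real, it equals $B(z)^d\sum_{n\le d}[E_{g_b}]_n$.
At $z_0$ only the term $n=d$ survives, and (\ref{eq:H}) and (\ref{eq:pole}) give $\Phi(z_0;\x)=\kappa^d\chi_d(\x)$.

Take distinct real numbers $b_0,\dots,b_{qd}$.
Lagrange interpolation at the nodes $z(b_t)$ gives $c_t\in\C$ with
\[
\chi_d=\sum_{t=0}^{qd}c_t\sum_{n\le d}[E_{g_{b_t}}]_n .
\]
All polynomials in this identity are real, so we may replace each $c_t$ by its real part.
Lemma~\ref{lem:rescale} gives $W_\eta(d)\le qd+1$.
In the resulting $f_\epsilon$, every bandwidth is $1/\epsilon$, the thresholds are $O(1/\epsilon)$, the leaf values are $O(\log(1/\epsilon))$, and the output weights are $O(\epsilon^{-2d-1})$.

\step{Step 3: Invariants without a common zero.}
Now assume that $\omega$ has no simple pole with residue $-1$.
Since $\eta'$ is positive and integrable, $\omega\not\equiv0$.
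With primes denoting $d/dy$, define
\[
v:=1/\omega,\qquad h_0:=1+v',\qquad h_{i+1}:=v\,h_i' .
\]
These are rational functions of $z$.
We claim that, for some $n$, the functions $h_0,\dots,h_n$ have no common zero on the Riemann sphere $\mathbb P^1$ of the variable $z$.

\emph{(a) Points not of the form $z(y)$ with $y\in\C$.}
If $z=e^y$, these are $0$ and $\infty$.
At either point, the Laurent series of $v'=z\,dv/dz$ has no constant term, so $h_0$ equals $1$ or has a pole.
If $z=y$, the only such point is $\infty$.
There $h_0=0$ would give $v=-y+O(1)$ and $\omega=-1/y+O(y^{-2})$.
Then $\eta'(y)\sim c/y$ with $c>0$ as $y\to+\infty$, which contradicts integrability.
So $h_0$ does not vanish at these points.
In particular, $h_0\not\equiv0$, and it has finitely many zeros.

\emph{(b) The other points.}
Suppose that $h_0$ has a zero of order $i\ge1$ at $y_*\in\C$.
Then $v$ is holomorphic at $y_*$ and $v'(y_*)=-1$.
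If $v(y_*)=0$, then $\omega$ has a simple pole with residue $-1$, which is excluded.
So $v(y_*)\ne0$, and the operator $v\,d/dy$ lowers a positive order of vanishing at $y_*$ by exactly one.
Thus $h_i(y_*)\ne0$.
Taking $n$ at least as large as all these orders proves the claim.

\step{Step 4: The separating equation.}
The map $[1:h_0:\cdots:h_n]$ extends to a morphism $\mathbb P^1\to\mathbb P^{n+1}$, whose image is Zariski closed.
The image omits $[1:0:\cdots:0]$: at a pole of some $h_i$ its first coordinate is zero, and elsewhere Step 3 applies.
Hence there is a polynomial $R$ with
\[
R(h_0,\dots,h_n)\equiv0,\qquad R(0,\dots,0)=1 .
\]
The $h_i$ are real on the real line, so we may replace the coefficients of $R$ by their real parts.

For a function $g$ with $g''\ne0$, define
\[
I_0[g]:=1+(g'/g'')',\qquad I_{i+1}[g]:=(g'/g'')\,I_i[g]' .
\]
Each $I_i[g]$ is a polynomial in $1/g''$ and the derivatives of $g$, and has weight zero when $1/g''$ is given weight $-2$.
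For large $k$,
\[
Q[g]:=(g'')^k\,R(I_0[g],\dots,I_n[g])
\]
is therefore a polynomial of weight $2k$ that is divisible by $g''$.

Let $g=c+a\eta(sx+b)$.
Where $g''\ne0$, we have $g'/g''=v(sx+b)/s$, so $I_i[g]=h_i(sx+b)$ and $Q[g]=0$.
Where $g''=0$, divisibility gives $Q[g]=0$.
Thus $Q$ annihilates $\eta$.
For $g=\log(1+x)$ we have $g'/g''=-(1+x)$, so every $I_i[g]$ vanishes and $Q(\ell)=(-1)^k$.
Hence $D(\eta)\le2k$. \qed

\subsection{Proof of Theorem~\ref{thm:logistic}}

\step{Step 1: Lower bound.}
Take
\[
Q[g]:=(g')^2g''''-4g'g''g'''+3(g'')^3,
\]
which has weight $D=6$ and order $r=4$.
Where $g'\ne0$, it equals $(g')^3\,\mathsf S[g]'$.
A nonconstant logistic unit is a M\"obius function of $e^{sx}$, so its Schwarzian derivative is the constant $-s^2/2$.
Hence $Q$ annihilates $\sigma$.
Moreover, $Q(\ell)=-6+8-3\ne0$.
Theorem~\ref{thm:criterion}(i) gives the lower bound for $\chi_d$, and for every product satisfying the stated condition.

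If $\psi$ is a nonconstant logistic stump, the chain rule for the Schwarzian derivative gives
\[
\mathsf S[\log|\psi|]=-\frac{s^2}2+\frac12\Big(\frac{\psi'}\psi\Big)^2
\]
on any interval where $\psi\neq0$.
If this were constant, then $\psi$ would be an exponential on all of $\R$ by analyticity.
This is impossible, because $\psi$ is bounded and nonconstant.

\step{Step 2: Units that agree with the logarithm to second order.}
For $s>1/2$, put
\[
g_s(x):=\frac{\tanh(sx)}{s+\frac12\tanh(sx)} .
\]
If $\tanh b=1/(2s)$, the addition formula shows that $g_s$ is a multiple of $\tanh(sx+b)-\tanh b$.
Since $\tanh y=2\sigma(2y)-1$, $g_s$ is a logistic unit.
Its expansion is $g_s(x)=x-x^2/2+(1/4-s^2/3)x^3+O(x^4)$, and therefore
\[
e^{g_s(x)}=1+x+\beta x^3+O(x^4),\qquad\beta:=-\frac{1+4s^2}{12}.
\]

\step{Step 3: Upper bound.}
Split $[d]$ into $\lfloor d/3\rfloor$ blocks of size three and at most one smaller block.
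For a block $J$, let $E_J:=\exp\sum_{j\in J}g_s(x_j)$.
By Step 2, $[E_J]_{|J|}=\prod_{j\in J}x_j+\beta\sum_{j\in J}x_j^3$ if $|J|=3$, and $[E_J]_{|J|}=\prod_{j\in J}x_j$ if $|J|\le2$.
By (\ref{eq:diff}),
\[
\prod_J\Delta_{|J|}E_J=\prod_J[E_J]_{|J|}+O(\|\x\|^{d+1}).
\]
The blocks are disjoint, so the left side is an exponential sum of length at most $4^{\lceil d/3\rceil}$.
The leading term on the right is a polynomial in $\beta$ of degree $\lfloor d/3\rfloor$, whose value at $\beta=0$ is $\chi_d$.
Lagrange extrapolation to $\beta=0$ from $\lfloor d/3\rfloor+1$ distinct values of $s$, followed by Lemma~\ref{lem:rescale}, proves the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}
Derivatives at a point are not controlled by the $L_2$ norm, so we need a different matrix.
Steps 1 and 2 construct one from integrals.
Step 3 embeds it in a contraction, Step 4 bounds the rank of a basis function, and Step 5 concludes.

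Let $\mathcal H=L_2([-1,1],dx/2)$, and let $\psi(x)=\sqrt3\,x$, which has norm one.
After multiplying $f$ by $3^{d/2}$, we must bound $\|f-\psi^{\otimes d}\|_{2,\mu}^2$ from below.
Put $s_0=1/\gamma_0$.
For an operator $X$ on a Euclidean space of dimension $N$, write $\|X\|_*^2:=\tr(X^\top X)/N$.
This norm is multiplicative under tensor products and satisfies
\begin{align}
|\tr X|/N\le\|X\|_*,\qquad\|I-X\|_*^2\ge1-\rank(X)/N .
\label{eq:hs}
\end{align}
The second inequality holds because $I-X$ is the identity on $\ker X$.

\step{Step 1: A first-order equation in weak form.}
For $s\in[0,s_0]$, put $u_1=\cosh(sx/2)$ and $u_2=(2/s)\sinh(sx/2)$, with $u_2=x$ if $s=0$.
Let $(e_1,e_2,e_3):=(u_1^2,\,2u_1u_2,\,u_2^2)$.
These functions are linearly independent, because $u_2/u_1$ is not constant.
So there are unique $\rho_i\in(1-x^2)\operatorname{span}\{e_1,e_2,e_3\}$ with $\int_{-1}^1\rho_ie_k\,dx=\delta_{ik}$, and their coefficients are continuous in $s$.
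For $\phi\in\mathcal H$, define the $3\times4$ matrix $K_s(\phi)$ by
\[
K_s(\phi)_{ik}:=-\int_{-1}^1(\rho_ie_k)'\phi\,dx\quad(k\le3),\qquad K_s(\phi)_{i4}:=-\int_{-1}^1\rho_i\phi\,dx .
\]
For smooth $\phi$ and $\mathbf v\in\R^4$, integration by parts gives
\begin{align}
(K_s(\phi)\mathbf v)_i=\int_{-1}^1\rho_i\,\{(v_1e_1+v_2e_2+v_3e_3)\phi'-v_4\phi\}\,dx .
\label{eq:weak}
\end{align}

\emph{(a) The target.}
By parity, $\rho_1$ and $\rho_3$ are even, and $\rho_2$ is a positive multiple of $(1-x^2)e_2$.
Hence $\kappa_s:=\int x\rho_2\,dx>0$, and (\ref{eq:weak}) gives $K_s(\psi)\mathbf v=\sqrt3\,(v_1,\,v_2-\kappa_sv_4,\,v_3)^\top$.
The kernel of $K_s(\psi)$ is spanned by $\mathbf v_*:=(0,\kappa_s,0,1)^\top$.

\emph{(b) The units.}
Let $g=c+a\sigma(sx+b)$ with $s>0$.
Write $\cosh((sx+b)/2)=\xi_1u_1+\xi_2u_2$, where $\xi_1=\cosh(b/2)\neq0$.
Since $\sigma'(y)=1/(4\cosh^2(y/2))$, we have $(\xi_1u_1+\xi_2u_2)^2g'=as/4$.
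Put $\mathbf v_g:=(\xi_1^2,\,\xi_1\xi_2,\,\xi_2^2,\,as/4)^\top$ and $U_\lambda:=\operatorname{diag}(1,1,1,\lambda)$.
By (\ref{eq:weak}),
\begin{align}
K_s(e^{\lambda g})\,U_\lambda\mathbf v_g=0\qquad\text{for all }\lambda\in\R .
\label{eq:kernel}
\end{align}

\step{Step 2: A square matrix.}
The vectors $\mathbf v_g$ satisfy $v_2^2=v_1v_3$, while $\mathbf v_*$ does not.
To exploit this, let $\mathcal V$ be the nine-dimensional Euclidean space of real symmetric $4\times4$ matrices $Z$ with $Z_{22}=Z_{13}$.
If $Z\in\mathcal V$ and $K_s(\psi)Z=0$, then symmetry makes $Z$ a multiple of $\mathbf v_*\mathbf v_*^\top$, and $\kappa_s\ne0$ forces $Z=0$.
So $Z\mapsto K_s(\psi)Z$ is injective on $\mathcal V$.
Its Moore--Penrose left inverse $R_s$ is continuous in $s\in[0,s_0]$.
Define an operator $M_s(\phi)$ on $\mathcal V$ by $M_s(\phi)Z:=R_s(K_s(\phi)Z)$.
It is linear in $\phi$.
By compactness, there is $C$, depending only on $s_0$, such that
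\[
M_s(\psi)=I,\qquad\|M_s(\phi)\|_*\le C\|\phi\|_{\mathcal H}\qquad(0\le s\le s_0).
\]

The map $\Gamma_\lambda Z:=U_\lambda ZU_\lambda$ preserves $\mathcal V$, is a polynomial of degree two in $\lambda$, and has inverse $\Gamma_{1/\lambda}$ for $\lambda\ne0$.
For a unit $g$ of bandwidth $1/s$, the matrix $Z_g:=\mathbf v_g\mathbf v_g^\top$ is a nonzero element of $\mathcal V$, and (\ref{eq:kernel}) gives
\begin{align}
M_s(e^{\lambda g})\,\Gamma_\lambda Z_g=0 .
\label{eq:kernel2}
\end{align}

\step{Step 3: A contraction.}
Applying $M_s$ in every coordinate would lose a factor $C^d$, so we apply it in a small random subset of the coordinates.
Put $\delta:=1/(1+C^2)$ and
\[
\Lambda_s(\phi):=\frac{\langle\phi,\psi\rangle-\delta\tr M_s(\phi)/9}{1-\delta},\qquad
\mathcal E_s\phi:=\big(\sqrt\delta\,M_s(\phi),\ \sqrt{1-\delta}\,\Lambda_s(\phi)\big).
\]
We regard $\mathcal E_s$ as a map into the orthogonal sum of $(\operatorname{End}\mathcal V,\|\cdot\|_*)$ and $\R$.
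Then $\Lambda_s(\psi)=1$, $\|\mathcal E_s\psi\|=1$, and $\langle\mathcal E_s\phi,\mathcal E_s\psi\rangle=\langle\phi,\psi\rangle$.
For $\phi\perp\psi$, (\ref{eq:hs}) gives
\[
\|\mathcal E_s\phi\|^2\le\Big(\delta+\frac{\delta^2}{1-\delta}\Big)C^2\|\phi\|_{\mathcal H}^2=\|\phi\|_{\mathcal H}^2 .
\]
Hence $\mathcal E_s$ is a contraction, and so is $\bigotimes_j\mathcal E_{s_j}$ on $\mathcal H^{\otimes d}=L_2(\mu)$, for any $s_1,\dots,s_d\in[0,s_0]$.

For $J\subseteq[d]$, let $\mathbf M_J$ apply $M_{s_j}$ in the coordinates $j\in J$ and $\Lambda_{s_j}$ in the others.
Thus $\mathbf M_J(F)$ is an operator on $\mathcal V^{\otimes J}$, and $\mathbf M_J(\psi^{\otimes d})=I$.
The contraction property and (\ref{eq:hs}) give
\begin{align}
\|f-\psi^{\otimes d}\|_{2,\mu}^2
\ge\sum_{J\subseteq[d]}\delta^{|J|}(1-\delta)^{d-|J|}\,\|I-\mathbf M_J(f)\|_*^2
\ge1-\mathbb E_J\frac{\rank\mathbf M_J(f)}{9^{|J|}},
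\label{eq:contract}
\end{align}
where the random set $J$ contains each index independently with probability $\delta$.

\step{Step 4: Rank of one basis function.}
Fix $J$ and $t$.
Let $G_t=\sum_jg_{j,t}(x_j)$, and let $J_t$ be the set of $j\in J$ for which $g_{j,t}$ has bandwidth $1/s_j$.
Let $\Pi$ be the tensor product of the orthogonal projections onto $Z_{g_{j,t}}^\perp$ for $j\in J_t$ and of identities for $j\in J\setminus J_t$.
Then $\rank\Pi=(8/9)^{|J_t|}9^{|J|}$.

The operator $\mathbf M_J(e^{\lambda G_t})$ is a scalar multiple of $\bigotimes_{j\in J}M_{s_j}(e^{\lambda g_{j,t}})$.
By (\ref{eq:kernel2}), for $\lambda\ne0$,
\[
\mathbf M_J(e^{\lambda G_t})=\mathbf M_J(e^{\lambda G_t})\,\Gamma_\lambda^{\otimes J}\,\Pi\,\Gamma_{1/\lambda}^{\otimes J}.
\]
Expand $\Gamma_{1/\lambda}^{\otimes J}=\sum_{i=0}^{2d}\lambda^{-i}X_i$, with $X_i$ independent of $\lambda$.
All the operators $\mathbf M_J(e^{\lambda G_t})$ with $\lambda\ne0$ then vanish on the same subspace $\bigcap_i\ker(\Pi X_i)$, whose codimension is at most $(2d+1)\rank\Pi$.

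By the Weierstrass theorem, every continuous function $h$ on the compact range of $G_t$ is a uniform limit of linear combinations of $e^{\lambda y}$ with $\lambda=1,2,\dots$.
Since $\mathbf M_J$ is bounded on $L_2(\mu)$, the operator $\mathbf M_J(h\circ G_t)$ also vanishes on this subspace.
Summing over $t$, we obtain, for any continuous outer functions,
\begin{align}
\frac{\rank\mathbf M_J(f)}{9^{|J|}}\le(2d+1)\sum_{t=1}^T(8/9)^{|J_t|}.
\label{eq:rank2}
\end{align}

\step{Step 5: Averaging over the bandwidths.}
Independently for each $j$, and independently of $J$, draw $1/s_j$ uniformly from the at most $L$ bandwidths used by feature $j$.
For each $t$, the events $\{j\in J_t\}$ are independent and have probability at least $\delta/L$.
Hence
\[
\mathbb E\,(8/9)^{|J_t|}\le\Big(1-\frac\delta{9L}\Big)^d\le e^{-\delta d/(9L)} .
\]
Averaging (\ref{eq:contract}) over $s_1,\dots,s_d$ and using (\ref{eq:rank2}) proves the theorem with $c=\delta/9$. \qed

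\end{document}
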